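# Exact second-order complementarity in smooth constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential optimality condition CAKKT2 requires each tangent multiplier, multiplied by the square of its constraint, to tend to zero. We ask how far this complementarity measure can be tightened, and show that it can be made exact. At every local minimizer of a problem with $C^2$ data, without constraint qualifications, the tangent multipliers may be taken to vanish on all constraints that are not exactly active at the current iterate. Under an error bound and quadratic growth, the remaining ones need grow no faster than the inverse squared distance to the minimizer, and this rate is optimal. Under an error bound, feasible exact sequences guarantee weak second-order stationarity for every objective if, and only if, the lineality space of the tangent cone is inner semicontinuous along the feasible set. This is strictly weaker than constant rank. A randomized penalty method with a slowly growing cap on the tangent multipliers almost surely attains this guarantee at its feasible limit points, provided its inner iterates exist and are bounded.

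**Keywords:** Sequential optimality conditions, Tangent multipliers, Second-order complementarity, Constant rank, Global convergence

## 1 Introduction

Second-order algorithms for constrained optimization usually certify that the Hessian of the Lagrangian becomes almost positive semidefinite after adding a term $\sum_i\eta_i^k\nabla g_i(x^k)\nabla g_i(x^k)^\top$. This is the AKKT2 condition of [5], and $\{\eta^k\}$ is called the tangent sequence. Haeser [14] showed that large tangent multipliers can hide negative curvature. As a consequence, AKKT2 guarantees the Weak Second-order Optimality Condition (WSOC) at all primal-dual limit points only under the Weak Constant Rank property (WCR). He also showed that the restriction $\eta_i^kg_i(x^k)^2\to0$, which is part of the CAKKT2 condition [13], does not remove the difficulty.

The exponent $2$ in this restriction comes from the quadratic penalty function. We ask whether optimality itself imposes it. For which functions $\omega$ with $\omega(0)=0$ can one require $\eta_i^k\,\omega(|g_i(x^k)|)\to0$ at every local minimizer, and what is gained by doing so?

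Every such $\omega$ is allowed, because one can require $\eta_i^kg_i(x^k)=0$ (Theorem 1). Under an error bound, we then obtain three further results:

- the optimal growth rate of the remaining tangent multipliers at minimizers with quadratic growth (Theorem 2);
- the condition that replaces WCR, which depends only on the feasible set (Theorem 3);
- a randomized method whose feasible limit points satisfy WSOC under that condition, provided its inner iterates exist and are bounded (Theorem 4).

Several refinements of AKKT2 have appeared since [13, 14]. Li, Yamakawa, Fukuda and Yamashita [16] remove the tangent multipliers of inequalities with zero Lagrange multiplier, but keep those of violated constraints. Theorem 1 removes both. Andreani, Haeser, Prado, Schuverdt and Secchin [3] find the weakest constraint qualification for the second-order augmented Lagrangian method of [1], which does not require constant rank. A further sufficient condition is given in [2]. Under an error bound, our condition is strictly weaker than any hypothesis on the constraints under which the subproblem tests of that method guarantee WSOC.

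Our main tool is a generic linear perturbation of the objective. This idea is classical. Spingarn and Rockafellar [17] perturb the constraints as well, which we cannot do, since that changes which constraints are exactly active. Perturbations of the objective alone are studied in [10] for semialgebraic problems and, at first order, in [11] for lower-$C^2$ functions. They also underlie Jensen's lemma in the theory of viscosity solutions [9]. We prove the version that we need for arbitrary $C^2$ constraints.

The definitions are in Section 2 and the optimality results are in Section 3. Algorithms are discussed in Section 4, and Section 5 concludes.

## 2 Second-order optimality conditions

We study the problem

$$\text{Minimize } f(x),\quad\text{subject to } g(x)\le0,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. An equality $h(x)=0$ is written as $h(x)\le0$, $-h(x)\le0$. Its Lagrange multiplier is then the difference of the two Lagrange multipliers, and its tangent multiplier is the sum of the two tangent multipliers. None of our assumptions is affected by this convention.

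Let $\Omega$ be the feasible set, let $L(x,\mu)=f(x)+\mu^\top g(x)$, and write $t_+=\max\{t,0\}$. For any $x$, feasible or not, put

$$A(x)=\{i\mid g_i(x)=0\},\qquad S(x)=\{d\mid \nabla g_i(x)^\top d=0,\ i\in A(x)\},$$

$$H(x,\mu,\eta)=\nabla^2L(x,\mu)+\sum_{i=1}^p\eta_i\nabla g_i(x)\nabla g_i(x)^\top .$$

A Lagrange multiplier at $x^*\in\Omega$ is a vector $\mu\ge0$ with $\nabla L(x^*,\mu)=0$ and $\mu^\top g(x^*)=0$. It satisfies WSOC if $\nabla^2L(x^*,\mu)$ is positive semidefinite on $S(x^*)$. WCR means that $\{\nabla g_i(x)\}_{i\in A(x^*)}$ has constant rank for $x$ near $x^*$.

**Definition 1** ([5, 13]). A sequence $\{(x^k,\mu^k,\eta^k)\}\subset\mathbb R^n\times\mathbb R^p_+\times\mathbb R^p_+$ is an *AKKT2 sequence* for $x^*\in\Omega$ if

$$x^k\to x^*,\qquad \nabla L(x^k,\mu^k)\to0,\qquad \liminf_{k\to\infty}\lambda_{\min}\big(H(x^k,\mu^k,\eta^k)\big)\ge0,\tag{2.1}$$

and $\mu_i^k=\eta_i^k=0$ for $i\notin A(x^*)$ and large $k$. It is a *CAKKT2 sequence* if, in addition, $\mu_i^kg_i(x^k)\to0$ and $\eta_i^kg_i(x^k)^2\to0$ for all $i$.

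**Definition 2.** A CAKKT2 sequence is *exact* if $\eta_i^kg_i(x^k)=0$ for all $i$ and $k$. It is a *feasible exact sequence* if, moreover, $x^k\in\Omega$ and $\mu_i^kg_i(x^k)=0$ for all $i$ and $k$.

Along an exact sequence the tangent term vanishes on $S(x^k)$. Hence, for some $\varepsilon_k\to0^+$,

$$d^\top\nabla^2L(x^k,\mu^k)d\ge-\varepsilon_k\|d\|^2\quad\text{for all } d\in S(x^k).\tag{2.2}$$

AKKT2 gives this inequality only on the perturbed critical subspace

$$S(x^k,x^*)=\{d\mid\nabla g_i(x^k)^\top d=0,\ i\in A(x^*)\},$$

which is contained in $S(x^k)$ for large $k$. The example of [14] separates the two conditions.

**Example 1.** Let $f(x)=-x_1^2-x_2$, $g_1(x)=x_2$, $g_2(x)=x_2-x_1^2$ and $x^*=0$. WSOC fails for every multiplier. For $s_k\to0^+$, take

$$x^k=(s_k,0),\qquad \mu^k=(1/2,1/2),\qquad \eta^k=(2s_k^{-2},2s_k^{-2}).\tag{2.3}$$

Then $\nabla L(x^k,\mu^k)=(-3s_k,0)$ and

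$$d^\top H(x^k,\mu^k,\eta^k)d=-3d_1^2+2s_k^{-2}\big(d_2^2+(d_2-2s_kd_1)^2\big)\ge d_1^2 .$$

So (2.3) is a CAKKT2 sequence. Since $\mu^k>0$, it also fulfills the condition of [16].

However, the two constraints are simultaneously active only at the origin. Thus, for any $x^k\to0$, there are $d^k\in S(x^k)$ with $d^k\to(1,0)$. Since $d^\top\nabla^2L(x,\mu)d\le-2d_1^2$ for $\mu\ge0$, inequality (2.2) fails. There is no exact sequence for $x^*$.

The first-order measure in Definition 1 leaves no similar room. For the problem of minimizing $x$ subject to $x^{2\ell}\le0$, the condition $\nabla L\to0$ forces $\mu^k\sim|x^k|^{1-2\ell}/(2\ell)$. For any $\alpha<1$, we therefore have $\mu^kg(x^k)^\alpha\to\infty$ once $2\ell(1-\alpha)>1$.

Some results will use the *error bound* at $x^*$: for some $\kappa>0$,

$$\operatorname{dist}(x,\Omega)\le\kappa\max_i g_i(x)_+\quad\text{for all } x \text{ near } x^*.\tag{EB}$$

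It is implied by the Mangasarian–Fromovitz constraint qualification (MFCQ), and it has two standard consequences at every $x\in\Omega$ near $x^*$.

First, the tangent cone to $\Omega$ at $x$ equals the linearized cone, so $S(x)$ is its lineality space.

Second, if $x$ locally minimizes a $C^1$ function $F$ on $\Omega$, then it is an unconstrained local minimizer of $F+\rho\sum_i(g_i)_+$ for $\rho>\kappa\|\nabla F(x)\|$. In particular, it has a Lagrange multiplier with

$$\|\mu\|_\infty\le\kappa\|\nabla F(x)\|+1.\tag{2.4}$$

## 3 Main results

We begin with the perturbation lemma. A set $G\subseteq\mathbb R^n\times\mathbb R^n$ is *monotone* if $(v-v')^\top(x-x')\ge0$ for all $(v,x),(v',x')\in G$. For instance, given a function $P$ and a set $U$, the pairs $(v,x)$ such that $x$ minimizes $P(x)-v^\top x$ on $U$ form a monotone set.

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^q$ be of class $C^2$, and let $G$ be a monotone set, possibly empty. For almost every $v\in\mathbb R^n$, every solution $(x,y)$ of*

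$$\nabla F(x)+\sum_iy_i\nabla c_i(x)=v,\qquad y_ic_i(x)=0\quad(i=1,\dots,q)\tag{3.1}$$

*has the following properties, where*

$$T=\{d\mid\nabla c_i(x)^\top d=0\text{ whenever }c_i(x)=0\},\qquad Q=\nabla^2F(x)+\sum_iy_i\nabla^2c_i(x).$$

*(a) The gradients $\nabla c_i(x)$ with $y_i\ne0$ span $T^\perp$.*

*(b) If $d\in T$ and $Qd\in T^\perp$, then $d=0$.*

*(c) If $(v,x)\in G$, then $Q$ is positive definite on $T$.*

**Proof:** The closure of a monotone set is monotone, so we may assume that $G$ is closed. For $B\subseteq\{1,\dots,q\}$, let $M_B$ be the set of points at which the functions $c_i$, $i\in B$, vanish and have linearly independent gradients. When nonempty, $M_B$ is a $C^2$ manifold of dimension $n-|B|$. On the $n$-dimensional manifold $X_B=M_B\times\mathbb R^B$, consider the $C^1$ map

$$\Phi_B(x,z)=\nabla F(x)+\sum_{i\in B}z_i\nabla c_i(x)$$

and the closed subset $Y_B=\{(x,z)\mid(\Phi_B(x,z),x)\in G\}$. Call $(x,z)\in X_B$ *exceptional* in each of the following cases:

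1. The derivative of $\Phi_B$ at $(x,z)$ is singular.
2. For some $i$, the restriction of $c_i$ to $M_B$ vanishes at $x$, but its first or second derivative in a chart does not.
3. The point $(x,z)$ belongs to $Y_B$ but is not a Lebesgue density point of $Y_B$.

The points of the first kind have a null image under $\Phi_B$, by Sard's theorem for $C^1$ maps between manifolds of equal dimension. In the second case, working in a chart, $x$ is a regular zero of $c_i$ or of one of its first partial derivatives. Such points lie in countably many $C^1$ hypersurfaces of $M_B$, so the points of the second kind form a null subset of $X_B$. So do the points of the third kind, by Lebesgue's density theorem. Since $\Phi_B$ maps null sets to null sets, almost every $v$ is not the image of an exceptional point for any $B$. Fix such a $v$.

Let $(x,y)$ solve (3.1). Choose $B\subseteq\{i\mid y_i\neq0\}$ so that $\{\nabla c_i(x)\}_{i\in B}$ is a basis of the span of the gradients with $y_i\ne0$. Then $x\in M_B$ and $\Phi_B(x,z)=v$ for some $z$, so $(x,z)$ is not exceptional.

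As case 2 does not occur, every $c_i$ that vanishes at $x$ has its gradient orthogonal to the tangent space of $M_B$ at $x$. That tangent space therefore equals $T$, which proves (a).

The function $\sum_iy_ic_i-\sum_{i\in B}z_ic_i$ has zero gradient at $x$, and its restriction to $M_B$ vanishes to second order there. Its Hessian thus vanishes on $T\times T$. Hence $Q$ agrees on $T\times T$ with $Q'=\nabla^2F(x)+\sum_{i\in B}z_i\nabla^2c_i(x)$. The derivative of $\Phi_B$ at $(x,z)$ is

$$T\times\mathbb R^B\ni(d,\zeta)\mapsto Q'd+\sum_{i\in B}\zeta_i\nabla c_i(x),$$

and its injectivity gives (b).

Finally, if $(v,x)\in G$, then $(x,z)$ is a density point of $Y_B$. For each $d\in T$ there are then $t_j\to0^+$ and points $(x^j,z^j)=(x+t_jd,z)+o(t_j)$ in $Y_B$. By monotonicity,

$$0\le\big(\Phi_B(x^j,z^j)-v\big)^\top(x^j-x)=t_j^2\,d^\top Q'd+o(t_j^2).$$

So $Q$ is positive semidefinite on $T$, and (b) makes it positive definite there. □

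We can now answer the question in the introduction.

**Theorem 1.** *Every local minimizer $x^*$ has an exact sequence in which $\eta_i^k=0$ whenever $\mu_i^k=0$. If (EB) holds, this can be taken to be a feasible exact sequence with $\limsup_k\|\mu^k\|_\infty\le\kappa\|\nabla f(x^*)\|+1$.*

**Proof:** Let $U$ be a closed ball centered at $x^*$ such that $x^*$ minimizes $f$ on $\Omega\cap U$. Then $x^*$ is the only minimizer of $\tilde f(x)=f(x)+\|x-x^*\|^4$ on that set. Let $G_k$ be the monotone set of pairs $(v,x)$ such that $x$ minimizes

$$\tilde f(x)+k\sum_ig_i(x)_+-v^\top x\quad\text{on } U.$$

Apply Lemma 1 with $c=g$, $G=G_k$, and each of the finitely many functions $F=\tilde f+k\sum_{i\in V}g_i$, $V\subseteq\{1,\dots,p\}$. Choose $v^k$ outside all the resulting null sets, with $\|v^k\|\le1/k$, and take $x^k$ with $(v^k,x^k)\in G_k$. Then

$$\tilde f(x^k)+k\sum_ig_i(x^k)_+\le\tilde f(x^*)+(v^k)^\top(x^k-x^*).$$

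Every limit point of $\{x^k\}$ is therefore feasible and minimizes $\tilde f$ on $\Omega\cap U$. So $x^k\to x^*$, and the same inequality gives $k\sum_ig_i(x^k)_+\to0$.

For large $k$, the point $x^k$ is interior to $U$. Hence there is $\mu^k\in[0,k]^p$ with

$$\nabla\tilde f(x^k)+\sum_i\mu_i^k\nabla g_i(x^k)=v^k,$$

where $\mu_i^k=0$ if $g_i(x^k)<0$ and $\mu_i^k=k$ if $g_i(x^k)>0$. It follows that $\nabla L(x^k,\mu^k)\to0$ and $\mu_i^kg_i(x^k)\to0$.

Take $V=\{i\mid g_i(x^k)>0\}$, and let $y$ equal $\mu^k$ outside $V$ and zero on $V$. Then (3.1) holds. By Lemma 1(c), the matrix $\nabla^2\tilde f(x^k)+\sum_i\mu_i^k\nabla^2g_i(x^k)$ is positive definite on $S(x^k)$. By Lemma 1(a), $S(x^k)^\perp$ is spanned by the gradients with indices in

$$I_k=\{i\mid g_i(x^k)=0,\ \mu_i^k>0\}.$$

Recall Finsler's lemma: if a symmetric matrix $Q$ is positive definite on the kernel of a matrix $J$, then $Q+\theta J^\top J$ is positive definite for all large $\theta$. Taking $\eta_i^k$ large for $i\in I_k$ and zero otherwise, we get

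$$H(x^k,\mu^k,\eta^k)\succ\nabla^2f(x^k)-\nabla^2\tilde f(x^k).$$

The right-hand side tends to zero, which proves the first statement.

Under (EB), use instead $F=\tilde f$ and the monotone set of pairs $(v,x)$ such that $x$ minimizes $\tilde f(x)-v^\top x$ on $\Omega\cap U$. Choose $v^k$ and $x^k$ as before, and let $\mu^k$ be a Lagrange multiplier of the perturbed problem satisfying (2.4). The rest of the argument is unchanged, with $V=\emptyset$. □

Exactness puts no restriction on the tangent multipliers of the active constraints, so we turn to their size. By [14, Proposition 6], WSOC holds at the limit points of the dual sequence when the quantities

$$\eta_i^k\max\{(\nabla g_i(x^k)^\top d)^2\mid d\in S(x^*),\ \|d\|\le1\},\qquad i\in A(x^*),\tag{3.2}$$

tend to zero. It is asked there when this can be arranged at a local minimizer. These quantities are $O(\eta_i^k\|x^k-x^*\|^2)$. The next result shows that, under (EB) and quadratic growth, they can be kept bounded without giving up exactness.

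**Theorem 2.** *Assume (EB) at $x^*\in\Omega$, and assume that $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for some $\gamma>0$ and all $x\in\Omega$ near $x^*$. Then $x^*$ has a feasible exact sequence such that $\{\mu^k\}$ converges, $H(x^k,\mu^k,\eta^k)$ is positive definite, and*

$$\sup_k\ \|\eta^k\|\,\big(\|x^k-x^*\|+\|\nabla L(x^k,\mu^k)\|\big)^2<\infty .$$

**Proof:** Assume $x^*=0$ and $f(0)=0$, and let $U$ be a closed ball centered at $0$ on which the growth condition holds. For $s>0$, define the convex function

$$\psi_s(w)=s^{-2}\max\{s\,w^\top x-f(x)\mid x\in\Omega\cap U\}.$$

We have $0\le\psi_s(w)\le\|w\|^2/(4\gamma)$. Any maximizer $x$ satisfies $\|x\|\le s\|w\|/\gamma$ and $x/s\in\partial\psi_s(w)$. Locally uniformly bounded convex functions are locally equi-Lipschitz. So there is a sequence $s_k\to0^+$ along which $\psi_{s_k}$ converges pointwise to a convex function $\psi$. The set $G=\{(w,u)\mid u\in\partial\psi(w)\}$ is monotone.

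We apply Lemma 1 to finitely many quadratic models. For $I\subseteq A(0)$, let $J$ be the Jacobian of $g_I=(g_i)_{i\in I}$ at $0$. Let $\Pi$ be the orthogonal projector of $\mathbb R^I$ onto $\ker J^\top$, so that $\Pi J=0$, and put

$$b(u,d)=\big(u^\top\nabla^2g_i(0)d\big)_{i\in I}.$$

Whenever $\nabla f(0)\in\operatorname{range}J^\top$, fix $\bar\mu$ supported in $I$, of any sign, with $\nabla L(0,\bar\mu)=0$, and define

$$F(u)=\tfrac12u^\top\nabla^2L(0,\bar\mu)u,\qquad c(u)=\big(Ju,\ \tfrac12\Pi b(u,u)\big).\tag{3.3}$$

Fix a vector $w$ outside the null sets given by Lemma 1 for $G$ and all these models.

Let $x^k=s_ku^k$ be a maximizer in the definition of $\psi_{s_k}(w)$. For large $k$, it is a local minimizer of $f(x)-s_kw^\top x$ on $\Omega$. By (2.4), there is a bounded sequence $\mu^k\ge0$ with

$$\nabla L(x^k,\mu^k)=s_kw,\qquad\mu_i^kg_i(x^k)=0\quad\text{for all } i.$$

Pass to a subsequence on which $u^k\to u$, $\mu^k\to\mu$, and the support $I$ of $\mu^k$ is constant. Taking limits in the subgradient inequality gives $(w,u)\in G$. Also $\nabla L(0,\mu)=0$, so the model (3.3) is defined for this $I$.

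We check that $u$ solves (3.1) for this model. From

$$0=g_I(x^k)=s_kJu^k+\tfrac12s_k^2\,b(u^k,u^k)+o(s_k^2)$$

we get $Ju=0$ and, after applying $\Pi$, also $\Pi b(u,u)=0$. Thus $c(u)=0$. Next,

$$s_kw=J^\top(\mu^k-\mu)_I+s_k\nabla^2L(0,\mu)u+o(s_k).$$

Since the range of $J^\top$ is closed, $w=\nabla^2L(0,\mu)u+J^\top a$ for some $a$. Put $y=(a,(\mu-\bar\mu)_I)$. As $(\mu-\bar\mu)_I\in\ker J^\top$, the function $F+y^\top c$ has Hessian $\nabla^2L(0,\mu)$, and its gradient at $u$ is $w$. Lemma 1(c) now shows that $\nabla^2L(0,\mu)$ is positive definite on

$$T=\{d\mid Jd=0,\ \Pi b(u,d)=0\}.$$

Let $J_k$ be the Jacobian of $g_I$ at $x^k$. We claim that, for some $C>0$ and all large $k$,

$$\nabla^2L(x^k,\mu^k)+Cs_k^{-2}J_k^\top J_k\succ0 .$$

Otherwise, along a subsequence, there are $C_k\to\infty$ and unit vectors $d^k\to d$ with

$$(d^k)^\top\nabla^2L(x^k,\mu^k)d^k+C_ks_k^{-2}\|J_kd^k\|^2\le0 .$$

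This gives $d^\top\nabla^2L(0,\mu)d\le0$ and $J_kd^k=o(s_k)$. But $J_kd^k=Jd^k+s_kb(u^k,d^k)+o(s_k)$, so $Jd=0$ and $\Pi b(u,d)=0$. Thus $d\in T$, a contradiction.

It remains to set $\eta_i^k=Cs_k^{-2}$ for $i\in I$ and $\eta_i^k=0$ otherwise, and to note that $\|x^k\|$ and $\|\nabla L(x^k,\mu^k)\|$ are $O(s_k)$. □

This rate cannot be improved, even if exactness is dropped. We use a variant of Anitescu's example [7].

**Example 2.** Minimize $x_3-\frac12(x_1^2+x_2^2)$ subject to the four constraints

$$\pm(x_1^2-x_2^2)-x_3\le0,\qquad\pm2x_1x_2-x_3\le0 .$$

MFCQ holds at $x^*=0$. On $\Omega$ we have $x_3\ge(x_1^2+x_2^2)/\sqrt2$ and $f(x)\ge(1-1/\sqrt2)x_3$, so quadratic growth holds. For every $\mu$, the first two diagonal entries of $H(x,\mu,\eta)$ add up to $-2+4(x_1^2+x_2^2)\sum_i\eta_i$. Hence every AKKT2 sequence satisfies

$$\liminf_{k\to\infty}\ \|x^k-x^*\|^2\sum_i\eta_i^k\ge\tfrac12 .$$

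The same identity shows that the sum of the quantities (3.2) has lower limit at least $2$.

We next identify the points that have a feasible exact sequence.

**Proposition 1.** *Assume (EB) at $x^*\in\Omega$. The following are equivalent.*

*(i) The point $x^*$ has a feasible exact sequence.*

*(ii) It has one with bounded $\{\mu^k\}$.*

*(iii) There are functions $f_k$ converging to $f$ in the $C^2$ norm on a neighborhood of $x^*$, and local minimizers $x^k$ of $f_k$ on $\Omega$, with $x^k\to x^*$.*

**Proof:** Clearly (ii) implies (i). Assume (i), take $\varepsilon_k>0$ as in (2.2), and define

$$f_k(x)=f(x)-\nabla L(x^k,\mu^k)^\top(x-x^k)+\varepsilon_k\|x-x^k\|^2-\varepsilon_k\sum_{i\in A(x^k)}g_i(x).$$

These functions converge to $f$ as required. The point $x^k$ is a KKT point for $f_k$, with the positive multipliers $\mu_i^k+\varepsilon_k$, $i\in A(x^k)$. Its critical cone is therefore $S(x^k)$. The corresponding Lagrangian has Hessian $\nabla^2L(x^k,\mu^k)+2\varepsilon_k\mathrm{Id}$, which is positive definite on $S(x^k)$. The second-order sufficient condition gives (iii).

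Assume (iii). For large $k$, (EB) holds at $x^k$ with the same $\kappa$. Theorem 1 gives a feasible exact sequence for $f_k$ at $x^k$. Select one of its terms whose primal point is within $1/k$ of $x^k$, whose errors in (2.1) are at most $1/k$, and whose multiplier satisfies $\|\mu\|_\infty\le\kappa\|\nabla f_k(x^k)\|+2$. The selected terms form a sequence as in (ii). □

Thus, under (EB), having a feasible exact sequence does not depend on how $\Omega$ is described. It is also the strongest necessary optimality condition that is preserved under limits of the point and $C^2$ limits of the objective, since any such condition must hold at all points satisfying (iii).

The next result is the counterpart of [14, Propositions 4 and 5] for this condition.

**Theorem 3.** *Assume (EB) at $x^*\in\Omega$. The following are equivalent.*

*(a) The multifunction $S$ is inner semicontinuous at $x^*$ relative to $\Omega$. That is, for all $d\in S(x^*)$ and all $x^k\to x^*$ in $\Omega$, there are $d^k\in S(x^k)$ with $d^k\to d$.*

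*(b) For every objective and every feasible exact sequence for $x^*$, all limit points of $\{\mu^k\}$ are Lagrange multipliers satisfying WSOC.*

*(c) For every objective for which $x^*$ has a feasible exact sequence, some Lagrange multiplier satisfies WSOC.*

**Proof:** To obtain (b) from (a), take limits in (2.1), and in (2.2) along $d^k\to d$. By Proposition 1, (b) implies (c).

Suppose that (a) fails. Then there are $d\in S(x^*)$ and $x^k\to x^*$ in $\Omega$ such that the orthogonal projectors $E_k$ onto $S(x^k)^\perp$ converge to a projector $E$ with $Ed\ne0$. Let

$$f(x)=-\tfrac12\|E(x-x^*)\|^2,\qquad\mu^k=0.$$

Choose $\eta^k$ supported in $A(x^k)$ and so large that $\sum_i\eta_i^k\nabla g_i(x^k)\nabla g_i(x^k)^\top\succeq E_k$. Then $H(x^k,0,\eta^k)\succeq E_k-E\to0$, so this is a feasible exact sequence.

Let $\mu$ be any Lagrange multiplier at $x^*$. Since $\nabla f(x^*)=0$, the function $\mu^\top g$ vanishes at $x^*$ together with its gradient. It is nonpositive on $\Omega$, and $d$ is tangent to $\Omega$ by (EB). Hence $d^\top\nabla^2(\mu^\top g)(x^*)d\le0$, and

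$$d^\top\nabla^2L(x^*,\mu)d\le-\|Ed\|^2<0.$$

So (c) fails. □

Condition (a) is an analogue of Whitney's condition (a) for stratified sets, with lineality spaces of tangent cones in place of tangent spaces. WCR implies it, because $S(x,x^*)\subseteq S(x)$ near $x^*$, and WCR makes $S(\cdot,x^*)$ inner semicontinuous [14, Proposition 2].

Under (EB), condition (a) is a property of the set $\Omega$ alone. It holds for convex polyhedra, and therefore whenever $\Omega$ is locally the image of a convex polyhedron under a $C^1$ diffeomorphism, however the rank of the constraint gradients varies. In Example 1, WCR fails, but MFCQ holds and $\Omega$ is a half-plane, so (a) holds.

## 4 Discussion

Let us first compare Theorem 3 with the second-order augmented Lagrangian method of [1], which is analyzed in [2, 3]. Given bounded estimates $\bar\mu^k\ge0$ and penalty parameters $\rho_k$, the method sets $\mu^k=(\bar\mu^k+\rho_kg(x^k))_+$. Its subproblem tests require the last two conditions in (2.1), with $\eta_i^k=\rho_k$ on an index set containing every $i$ such that $\bar\mu_i^k+\rho_kg_i(x^k)\ge0$.

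The points built in the proof of Theorem 3 pass these tests with $\bar\mu^k=0$ and large $\rho_k$. So, under (EB), any hypothesis on the constraints under which the tests guarantee WSOC for every objective implies (a). The converse is false. In Example 1, (a) holds, yet the sequence (2.3) passes the tests with $\bar\mu^k=(1/2,5/2)$ and $\rho_k=2s_k^{-2}$.

We now give a method for which (a) is enough. A numerical method cannot be expected to satisfy nonlinear constraints exactly. It can, however, refuse an iterate whose tangent multipliers are too large compared with the accuracy of its active constraints.

To make this precise, consider the index sets $I$ for which $\Omega_I=\{x\in\Omega\mid g_I(x)=0\}$ is nonempty. For $R\in\mathbb N$, put

$$\delta_{I,R}(\tau)=\sup\{\operatorname{dist}(x,\Omega_I)\mid\|x\|\le R,\ g_I(x)\ge0,\ \max_ig_i(x)\le\tau\},$$

with $\sup\emptyset=0$. By compactness, $\delta_{I,R}(\tau)\to0$ as $\tau\to0^+$. Call $\beta:(0,1)\to(0,\infty)$ an *admissible cap* if

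$$\beta(\tau)\to\infty\quad\text{and}\quad\beta(\tau)\,\delta_{I,R}(\tau)\to0\quad\text{as }\tau\to0^+,\ \text{for all } I \text{ and } R.$$

There are countably many pairs $(I,R)$, so a diagonal argument gives an admissible cap depending only on $g$. If $g$ is real analytic or semialgebraic, the Łojasiewicz inequality [8, Theorem 6.4] gives $\delta_{I,R}(\tau)=O(\tau^\alpha)$ for some $\alpha=\alpha(I,R)>0$. In these cases the explicit choice $\beta(\tau)=\log(1/\tau)$ is admissible.

Let $\phi$ be the convex $C^2$ function with $\phi=0$ on $(-\infty,0]$, $\phi'(t)=3t^2-2t^3$ on $[0,1]$, and $\phi'=1$ on $[1,\infty)$. We use it to smooth the $\ell_1$ penalty.

**Algorithm.** Fix an admissible cap $\beta$. For $k=1,2,\dots$, proceed as follows.

1. Draw $v^k$ uniformly from the ball of radius $1/k$ centered at the origin, and set $\tau=2^{-k}$.
2. Find $x$ with $\|\nabla P(x)\|\le\tau$ and $\nabla^2P(x)\succeq-\tau\,\mathrm{Id}$, where
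$$P(x)=f(x)-(v^k)^\top x+k\tau\sum_i\phi\big(g_i(x)/\tau\big).$$
3. Set $\mu_i=k\phi'(g_i(x)/\tau)$. Set $\eta_i=\beta(\tau)$ if $0<g_i(x)<\tau$, and $\eta_i=0$ otherwise.
4. If $H(x,\mu,\eta)\succeq0$, set $(x^k,\mu^k,\eta^k,\tau_k)=(x,\mu,\eta,\tau)$ and move to the next $k$. Otherwise halve $\tau$ and return to Step 2.

Step 2 asks only for an approximate second-order point of an unconstrained $C^2$ function. We assume that it can always be carried out and that, for each $k$, the points it returns form a bounded set. This holds, for instance, if $f+\sum_i(g_i)_+$ grows superlinearly and Step 2 is solved by a second-order descent method from a fixed initial point.

**Theorem 4.** *Under this assumption, with probability one every inner loop terminates, and the following hold along every subsequence of $\{x^k\}$ converging to a feasible point $x^*$.*

*(i) The sequence $\{(x^k,\mu^k,\eta^k)\}$ is an AKKT2 sequence.*

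*(ii) If (EB) holds at $x^*$, then $\{\mu^k\}$ is bounded, and there are $z^k\to x^*$ such that $\{(z^k,\mu^k,\eta^k)\}$, for large $k$, is a feasible exact sequence.*

*(iii) If (EB) and condition (a) of Theorem 3 hold at $x^*$, every limit point of $\{\mu^k\}$ is a Lagrange multiplier satisfying WSOC.*

The distance estimate in the proof follows the usual argument for error bounds at noncritical multipliers [15]. Boundedness of the dual sequence under (EB) is known for augmented Lagrangian methods [4].

**Proof:** With probability one, each $v^k$ avoids the null sets of Lemma 1 for $c=g$, $G=\emptyset$, and all the functions $F=f+k\sum_{i\in V}g_i$. We assume that this is the case.

Suppose that the inner loop is infinite for some $k$. Index a subsequence of its iterations by $j$, so that $\tau_j\to0$, $x^j\to\bar x$ and $\mu^j\to\bar\mu\in[0,k]^p$. In these iterations,

$$\nabla P(x^j)=\nabla L(x^j,\mu^j)-v^k,\qquad\nabla^2P(x^j)=H(x^j,\mu^j,D^j),$$

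where $D_i^j=k\phi''(g_i(x^j)/\tau_j)/\tau_j=O(1/\tau_j)$. In particular, $\nabla L(\bar x,\bar\mu)=v^k$.

Put $V=\{i\mid\bar\mu_i=k\}$, $I=\{i\mid0<\bar\mu_i<k\}$ and $Q=\nabla^2L(\bar x,\bar\mu)$. For large $j$,

$$0<g_i(x^j)<\tau_j\quad(i\in I),\qquad\mu_i^j=\bar\mu_i\ \text{ and }\ D_i^j=0\quad(i\notin A(\bar x)).\tag{4.1}$$

Thus $I\subseteq A(\bar x)$, and (3.1) holds with $y$ equal to $\bar\mu$ on $I$ and zero elsewhere. By Lemma 1, the gradients $\nabla g_i(\bar x)$, $i\in I$, span $S(\bar x)^\perp$, and $Q$ is nondegenerate on $S(\bar x)$.

We claim that $s_j=\|x^j-\bar x\|=O(\tau_j)$. If not, then along a subsequence $\tau_j=o(s_j)$ and $(x^j-\bar x)/s_j\to u\ne0$. By (4.1), $g_I(x^j)=o(s_j)$, so $u\in S(\bar x)$. Moreover,

$$\nabla P(x^j)=\sum_{i\in A(\bar x)}(\mu_i^j-\bar\mu_i)\nabla g_i(\bar x)+Q(x^j-\bar x)+o(s_j),$$

and the left-hand side is $o(s_j)$. Projecting onto $S(\bar x)$ and dividing by $s_j$ gives $Qu\in S(\bar x)^\perp$. This contradicts nondegeneracy and proves the claim.

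For $d\in S(\bar x)$ and $i\in A(\bar x)$, it follows that

$$D_i^j\big(\nabla g_i(x^j)^\top d\big)^2=O(s_j^2/\tau_j)\to0 .$$

The Hessian test in Step 2 and (4.1) then show that $Q$ is positive semidefinite on $S(\bar x)$, and hence positive definite there. By Finsler's lemma,

$$Q+\theta\sum_{i\in I}\nabla g_i(\bar x)\nabla g_i(\bar x)^\top\succ0$$

for some $\theta>0$. For large $j$, Step 3 gives $\eta_i=\beta(\tau_j)\ge\theta$ for all $i\in I$. By continuity, the test in Step 4 is passed, a contradiction. So every inner loop terminates.

The accepted iterates satisfy $\|\nabla L(x^k,\mu^k)\|\le1/k+\tau_k$ and $H(x^k,\mu^k,\eta^k)\succeq0$. Also $\mu_i^k=\eta_i^k=0$ whenever $g_i(x^k)\le0$. This proves (i).

Now assume (EB), and work along the given subsequence. Put $e_k=\max_ig_i(x^k)_+$ and $m_k=\|\mu^k\|_\infty$. If $e_k=0$, then $m_k=0$. Otherwise, let $\hat x^k$ be a nearest point of $\Omega$ to $x^k$, so that $\|\hat x^k-x^k\|\le\kappa e_k$. Since $\phi'$ is nondecreasing and vanishes on $(-\infty,0]$, we have $m_ke_k\le(\mu^k)^\top g(x^k)$. The vectors $\sum_i\mu_i^k\nabla g_i(x^k)$ are bounded, by (i). Taylor's formula therefore gives, with $C$ independent of $k$,

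$$m_ke_k\le(\mu^k)^\top\big(g(x^k)-g(\hat x^k)\big)\le Ce_k+Cm_ke_k^2 .$$

As $e_k\to0$, the sequence $\{m_k\}$ is bounded.

For large $k$ we thus have $m_k<k$, which means that $g_i(x^k)<\tau_k$ for all $i$. Both $\mu^k$ and $\eta^k$ are supported in $I_k=\{i\mid g_i(x^k)>0\}\subseteq A(x^*)$. The set $\Omega_{I_k}$ contains $x^*$. Let $z^k$ be a nearest point of this set to $x^k$. By admissibility, $\beta(\tau_k)\|z^k-x^k\|\to0$.

The gradients of $g$ are locally Lipschitz, the Hessians of $f$ and $g$ are continuous, and $\{\mu^k\}$ is bounded. Replacing $x^k$ by $z^k$ therefore changes $\nabla L$ and $H$ by $o(1)$. Since $z^k\in\Omega$ and $g_{I_k}(z^k)=0$, this proves (ii). Statement (iii) follows from (ii) and Theorem 3. □

In the setting of [2], the quadratic form of the Lagrangian on the critical subspace is the same for all multipliers. Theorem 4 does not need this. With the constraints of Example 1 and $f(x)=-x_2$, the multipliers at the origin form a segment, and only its endpoint $(1,0)$ satisfies WSOC. Almost surely, along any subsequence of iterates converging to the origin, the dual sequence converges to that endpoint.

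## 5 Concluding remarks

Second-order complementarity can be made exact at every local minimizer, although the exponent in the first-order measure cannot be lowered. Under an error bound, feasible exact sequences replace the constant rank requirement of [14] by inner semicontinuity of the lineality space of the tangent cone. A necessary condition that is preserved under limits of the point and the objective cannot guarantee WSOC under less.

Two questions remain open here. Theorem 4 gives no bound on the number of inner iterations. Also, the sequence in Theorem 2 is built from minimizers of perturbed problems, and we do not know whether a local algorithm can attain its growth rate together with the guarantee of Theorem 4.
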